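# The Limits of Center Smoothing: Output Geometry Decides the Size of the Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

Center smoothing certifies black-box models with outputs in any metric space. Given $N$ evaluations of a 1-Lipschitz model on $\mathbb R^k$, it certifies an output radius of order $\epsilon\sqrt{k/\ln N}$ against $\ell_2$ perturbations of size $\epsilon$, although the model itself moves by at most $\epsilon$. We prove that this loss is unavoidable for general metrics, even with adaptive queries, abstention and a polynomially large smoothing error. For high-dimensional $\ell_\infty$ outputs and error at most $\epsilon\sqrt k$, the optimal certificate is $(\frac12+o(1))\epsilon\sqrt{k/\ln N}$. We then prove a dichotomy for unconditional output norms. Either center smoothing is optimal up to a constant, or $k^{2+o(1)}$ evaluations certify a radius arbitrarily close to $\epsilon$, whatever the output dimension. The second case holds exactly when the norm has finite cotype. Finally, the loss returns even for Euclidean outputs if predictions must stay near the range of the base model.

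## 1 Introduction

When a network outputs an image or a set, a robustness certificate bounds how far that output can move under attack. Kumar and Goldstein [1] obtain such certificates for any function $f:\mathbb R^k\to(M,d)$. Their method, center smoothing, evaluates $f$ on noisy copies of the input and returns the center of a small ball holding half of the results. The certificate is a multiple of the radius needed to hold almost all of them.

This radius measures the response of $f$ to the noise, which is far longer than the attack. Even for the identity map, the certificate exceeds the true sensitivity by nearly $\sqrt k$. The loss might seem to be an artifact of using balls. In a normed space, the exact Gaussian average of a 1-Lipschitz function is still 1-Lipschitz. We ask whether any black-box procedure can certify a radius of the correct order.

**Our contributions:** The answer depends on the output space.

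- For $\ell_\infty$ outputs of large enough dimension, every $N$-query procedure with certificate $C$ and smoothing error $E$ on 1-Lipschitz models satisfies
$$C+\frac{2E}{T}\ge\frac\epsilon2\sqrt{\frac{k}{\ln(600NT)}}$$
for any chosen integer $T\ge1$ (Theorem 1). The same holds for Hausdorff distance. Thus center smoothing is optimal up to a constant among procedures for general metrics. The constant $1/2$ is sharp (Theorem 2).
- For unconditional norms of finite cotype, including every $\ell_p$ with $p<\infty$, we certify $(1+\eta)\epsilon$ using $k^{2+o(1)}$ queries (Theorem 3). No unconditional norm has an intermediate rate (Corollary 2).
- The implementation in [1] returns a value that the base model produced. Every procedure with this property loses $\Omega(\sqrt{k/\ln(kN)})$ already for outputs in $\ell_2^{k+1}$, however large its smoothing error (Theorem 4).

**Related Work:** Gaussian smoothing [2] has been extended to regression through medians [3], trimmed means [4] and clustered trimmed means [5]. Our predictor in Section 4 averages copies of the trimmed mean of [4]. What we add is a certificate, and an analysis that is independent of the output dimension.

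The known dimension barriers for smoothing [6, 7, 8] concern noise distributions for non-Euclidean attacks. In particular, [8] uses the cotype of the *input* norm. Here the attack is Euclidean, the procedure is arbitrary, and the cotype is that of the *output* norm.

The closest technique is due to Kornowski and Shamir [9]. They prove a $\sqrt{k/\log N}$-type lower bound on the gradient Lipschitz constant of scalar black-box smoothers. We borrow their idea of summing increments along a staircase in a random direction. Lower bounds are also known for local Lipschitz filters and privacy wrappers of scalar functions on discrete domains [10, 11, 12]. A scalar construction cannot give Theorem 1, since Theorem 3 shows that its conclusion fails for scalar outputs. Our staircase is visible to the procedure, and we hide it among many Lipschitz coordinates.

## 2 Preliminaries and Notations

Fix $k\ge2$, an attack radius $\epsilon>0$ and a constant $\alpha\in(0,1/20]$. Output spaces are separable, and all models and algorithms are Borel measurable.

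An *$N$-query procedure* is a randomized algorithm that knows $M$, receives $x\in\mathbb R^k$, and evaluates $f$ at up to $N$ adaptively chosen points. It then abstains or returns a prediction $z\in M$ and a certificate $c\ge0$. Its running time and precision are unrestricted. It is *valid* if, for every $f$ and all $\|x-x'\|_2\le\epsilon$, independent runs at $x$ and $x'$ satisfy
$$\mathbb P[\text{neither abstains and } d(z,z')>c]\le\alpha .$$
A run *succeeds* if it does not abstain, $c\le C$ and $d(z,f(x))\le E$. For finite $C$ and $E$, a valid procedure *achieves* $(C,E)$ if it succeeds with probability at least $1-\alpha$ for every 1-Lipschitz $f$ and every $x$. So certificates must be correct for all models, but need to be small only for models that are already robust.

**Lemma 1.** *Let $f$ be any model, and let consecutive points of $x_0,\dots,x_T$ be at distance at most $\epsilon$. If a valid procedure succeeds with probability at least $1/2$ at each $x_t$, then $d(f(x_0),f(x_T))\le TC+2E$.*

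*Proof.* Let $\mu_t$ be a median of $d(z,f(x_0))$ for a run at $x_t$, conditioned on success. With probability at least $1/16>\alpha$, independent runs at $x_t$ and $x_{t+1}$ both succeed, the first with value at most $\mu_t$ and the second with value at least $\mu_{t+1}$. Validity forces $\mu_{t+1}-\mu_t\le C$. Finally, $\mu_0\le E$ and $\mu_T\ge d(f(x_0),f(x_T))-E$. ∎

Taking a linear model and $T\to\infty$ shows that $C\ge\epsilon$ in every nonzero normed space.

### 2.1 Gaussian Smoothing

Let $u$ be a uniform unit vector, $g\sim\mathcal N(0,I)$, and $y$ a fixed unit vector. For $t\ge0$ we use the standard bounds
$$\mathbb P[\langle u,y\rangle\ge t]\le e^{-kt^2/2},\qquad \mathbb P[\|g\|_2>\sqrt k+t]\le e^{-t^2/2}.\tag{1}$$

Center smoothing is valid [1, Theorem 3 and Lemma 2]. Run it with its margin $\Delta=1/4$, three batches of $\lfloor N/3\rfloor$ samples, and noise level $\sigma=2\epsilon/\sqrt{\ln N}$. For large $N$ its quantile level is below one, and the Dvoretzky–Kiefer–Wolfowitz inequality shows that it abstains with probability $o(1)$.

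If $f$ is 1-Lipschitz and $N\le e^k$, then by (1) all sampled outputs lie within $R=O(\sigma\sqrt k)$ of $f(x)$ with high probability. The prediction is a sample, and the certificate is three times a distance between samples. Hence center smoothing achieves
$$C,E=O\big(\epsilon\sqrt{k/\ln N}\big)\tag{2}$$
in every metric space.

## 3 Optimality of Center Smoothing

**Theorem 1.** *For all integers $N,T\ge1$ there is a $D_0$, with $\ln D_0=\tilde O(kN^3T)$, such that the following holds for $D\ge D_0$. If an $N$-query procedure for $\ell_\infty^D$ achieves $(C,E)$, then*
$$C+\frac{2E}{T}\ge\frac\epsilon2\sqrt{\frac{k}{\ln(600NT)}}.\tag{3}$$

Taking $T=1+\lfloor E/\epsilon\rfloor$ shows that a certificate of size $O(\epsilon)$ requires either exponentially many queries or an exponentially large smoothing error.

### 3.1 Constructing $f$

Rescale so that $\epsilon=1$, and set
$$\beta=\frac1{40T},\quad r=\lceil13\ln(40T)\rceil,\quad n=rN+1,\quad J=\frac{n^2}\beta,\quad \gamma=\frac1{kJ},\quad \Lambda=\sqrt{\frac k{2\ln J}}.$$
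Let $\Gamma=T\sqrt k/\beta$ and $\Omega=[-T,\Gamma+T]^k$. We define functions on $\Omega$ and extend them to $\mathbb R^k$ by nearest-point projection. This preserves Lipschitz constants and lets us assume that all queries lie in $\Omega$.

Independently and uniformly, draw a unit vector $u$, an offset $\theta\in[0,1]$ and a step size $\delta\in\{\gamma^2,\gamma^4,\dots,\gamma^{2J}\}$. Define
$$\psi(y)=\delta\left\lfloor\theta+\frac{(1-3\gamma)\Lambda\langle y,u\rangle}{\delta}\right\rfloor .$$
This staircase climbs at rate nearly $\Lambda$ along $u$. Nevertheless, on a fixed small set it coincides with a 1-Lipschitz function from a finite list (proof in Appendix A).

**Lemma 2.** *There is a finite set $\mathcal G$ of 1-Lipschitz functions on $\Omega$, with $\ln|\mathcal G|=\tilde O(kN^3T)$, such that for every fixed $Q\subset\Omega$ of size at most $n$,*
$$\mathbb P[\psi\text{ agrees on }Q\text{ with a member of }\mathcal G]\ge1-3\beta.$$

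An adaptive procedure that saw $\psi$ alone could learn $u$ and query along it. We prevent this with decoys. Let $h:\mathbb R^k\to\ell_\infty^D$ have independent uniform coordinates from $\mathcal G$, so that $h$ is 1-Lipschitz. Obtain $f$ by replacing a uniformly chosen coordinate of $h$ with $\psi$.

**Lemma 3.** *Fix $\psi$ and a deterministic adaptive test, and let $Q(h)$ be the set it queries on $h$. Then*
$$\mathbb P[\text{it accepts }f]\ge\mathbb P[\text{it accepts }h\text{, and }\psi\text{ agrees on }Q(h)\text{ with a member of }\mathcal G]-\frac{|\mathcal G|}{\sqrt D}.$$

The proof is in Appendix B.

### 3.2 Bounding the Certificate

*Proof of Theorem 1.* Let $D_0=(|\mathcal G|/\beta)^2$. Draw $x_0$ uniformly from $[0,\Gamma]^k$, independently of everything else, and put $x_t=x_0+tu$ for $t\le T$.

The *test at $x$* queries $x$, makes $r$ independent runs of the procedure at $x$, and accepts if more than $3r/4$ succeed. It uses at most $n$ queries. By Hoeffding's inequality, it rejects the Lipschitz model $h$ with probability at most $e^{-2r/25}\le\beta$.

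The queries of the test at $x_0$ on $h$ are independent of $\psi$, so Lemma 2 applies to them. Apply Lemma 3 conditionally on $x_0$, $\psi$ and the coins, and average. The test at $x_0$ then accepts $f$ with probability at least $1-5\beta$.

Given $f$ and $u$, the laws of $x_t$ and $x_0$ differ in total variation by at most $\|tu\|_1/\Gamma\le\beta$. So the test at $x_t$ rejects $f$ with probability at most $6\beta$.

Let $p_t$ be the success probability of one run at $x_t$, given $(f,u,x_0)$. If $p_t<1/2$, Markov's inequality shows that the test rejects with probability at least $1/3$. Thus $\mathbb P[p_t<1/2]\le18\beta$. Since $18\beta(T+1)<1$, some outcome has $p_t\ge1/2$ for all $t$. For that outcome, Lemma 1 gives
$$TC+2E\ge\psi(x_T)-\psi(x_0)\ge(1-3\gamma)\Lambda T-\delta\ge(1-4\gamma)\Lambda T,$$
because $\delta\le\gamma^2\le\gamma\Lambda$.

Now $(1-4\gamma)^2\ge1-8/J\ge\ln J/\ln(eJ)$, so $C+2E/T\ge\sqrt{k/(2\ln(eJ))}$. Finally, $n\le14N\ln(40T)$ and $\ln^2(40T)\le14T$ imply $eJ\le(600NT)^2$. ∎

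The bound passes to any space that contains large cubes.

**Corollary 1.** *Suppose that for all $D$, $B$ and $\kappa>1$ there is a map $\iota:[-B,B]^D\to M$ with $\|a-b\|_\infty/\kappa\le d(\iota a,\iota b)\le\|a-b\|_\infty$. Then (3) holds for $M$, for every $T$. In particular, it holds for Hausdorff distance between finite subsets of the line.*

*Proof.* The preceding proof uses only models with values in a fixed cube. Extend $\iota^{-1}$ coordinatewise to a $\kappa$-Lipschitz map $\pi:M\to\ell_\infty^D$ by McShane's extension theorem. Run the procedure on $\iota\circ f$ and return $(\pi z,\kappa c)$. This achieves $(\kappa C,\kappa E)$ on cube-valued models, and we let $\kappa\to1$. For Hausdorff distance, $\iota(a)=\{4Bj+a_j:j\le D\}$ is an isometry. ∎

### 3.3 Matching the Constant

**Theorem 2.** *Let $N\to\infty$ with $\ln N=o(k)$. For every $D$, an $N$-query procedure for $\ell_\infty^D$ achieves*
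$$C=E=\left(\tfrac12+o(1)\right)\epsilon\sqrt{k/\ln N}.$$
*For large enough $D$, every $N$-query procedure that achieves $(C,E)$ with $E\le\epsilon\sqrt k$ has $C\ge(\frac12-o(1))\epsilon\sqrt{k/\ln N}$.*

The lower bound is (3) with $T=\lceil\ln N\rceil$. The procedure, analyzed in Appendix C, returns the center of a smallest ball enclosing all samples. In the manner of propose-test-release [13], it abstains if their diameter is too large. An attacker may therefore force abstention on a non-Lipschitz model. This is used only for the exact constant, since (2) already gives the correct order.

## 4 Removing the Loss for Norms of Finite Cotype

Let $Y$ be a nonzero Banach space with a 1-unconditional basis, finite or infinite. Thus its norm is monotone in the absolute values of the coordinates. It is *$q$-concave with constant $K$* if
$$\Big(\sum_i\|y_i\|^q\Big)^{1/q}\le K\,\Big\|\Big(\sum_i|y_i|^q\Big)^{1/q}\Big\|\tag{4}$$
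for all finite families, where the operations on the right are coordinatewise. For example, $\ell_p$ is $q$-concave with $K=1$ whenever $q\ge p$.

**Theorem 3.** *Suppose that (4) holds for an integer $q\ge2$, and let $\eta\in(0,1]$. A procedure that never abstains achieves*
$$C=(1+\eta)\epsilon,\qquad E=O\big(\epsilon\sqrt{(q/\eta)(k+\ln N)}\big)$$
*with $N=\mathrm{poly}(k,q,K,1/\eta)$ queries. For fixed $q,K,\eta$, we have $N=k^{2+o(1)}$.*

### 4.1 Computing the Prediction

Plain averaging is not enough, because a sample mean in $\ell_1^D$ can need order $D$ samples to converge. We use trimming to remove this dependence.

Set $n=2q+\lceil4q/\eta\rceil$, $\lambda=n/(n-2q)\le1+\eta/2$ and $\sigma=\epsilon\sqrt n$. In each coordinate, $\mathrm{TM}(y_1,\dots,y_n)$ discards the $q$ largest and $q$ smallest values and averages the rest. For independent standard Gaussian vectors $g_{li}$, the prediction is
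$$z=\frac1m\sum_{l=1}^m\mathrm{TM}\big(f(x+\sigma g_{l1}),\dots,f(x+\sigma g_{ln})\big).\tag{5}$$
Sorting two lists of numbers does not increase their $\ell_1$ distance. Applying this in each coordinate gives
$$\|\mathrm{TM}(y)-\mathrm{TM}(y')\|\le\frac\lambda n\sum_i\|y_i-y_i'\|.\tag{6}$$

The next lemma has no dependence on the dimension of $Y$ (proof in Appendix D).

**Lemma 4.** *Let $y_1,\dots,y_n$ be i.i.d. with $\|y_i\|\le R$, and let $W=\mathrm{TM}(y_1,\dots,y_n)$. Let $\xi\in[0,B]$ be random, possibly dependent on $W$. With probability at least $1-e^{-t}$, the average of $m$ independent copies of $\xi W$ is within $4BR(Kn+\sqrt t)/\sqrt m$ of $\mathbb E[\xi W]$.*

### 4.2 Certifying the Prediction

We use importance sampling to estimate the prediction at all nearby inputs from one batch. The density of $\mathcal N(v,I)$ relative to $\mathcal N(0,I)$ is $L_v(g)=\exp(\langle v,g\rangle-\|v\|_2^2/2)$.

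For $\tau\in(0,1)$, put $B(\tau)=\exp(\frac12+\sqrt{2\ln(1/\tau)})$. Let $V$ be a $\tau$-net of the Euclidean unit ball with $|V|\le(3/\tau)^k$, and set
$$t=\ln\frac{5|V|}\alpha,\quad m=\left\lceil\frac{16B(\tau)^2(Kn+\sqrt t)^2}{\tau^2}\right\rceil,\quad \tau_0=\frac\alpha{5nm},\quad m_0=\left\lceil\frac{2B(\tau_0)}{\tau_0}\ln\frac5\alpha\right\rceil .$$

**Algorithm 1 (Certify).** Each step uses fresh Gaussian vectors.

1. Compute $z$ by (5), and set $b=f(x)$.
2. Set $R=\max_{i\le m_0}\|f(x+\sigma g_i)-b\|$. Let $\tilde f(y)=f(y)-b$ if this has norm at most $R$, and $\tilde f(y)=0$ otherwise.
3. For $l\le m$, compute $W_l=\mathrm{TM}\big((\tilde f(x+\sigma g_{li}))_{i\le n}\big)$ and $S_l=n^{-1/2}\sum_ig_{li}$.
4. For $v\in V$, set $\hat H(v)=\frac1m\sum_lW_l\min\{L_v(S_l),B(\tau)\}$.
5. Return $z$ and $c=\max_{v\in V}\|b+\hat H(v)-z\|+5\tau R$.

Appendix E chooses $\tau$ and proves Theorem 3. The algorithm makes $1+m_0+2nm$ queries. The search over $V$ needs no further queries, but takes time exponential in $k$.

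**Corollary 2 (Dichotomy).** *Fix $Y$, $a>2$ and $b>1/2$. Let $C^*$ be the infimum of certificates achievable with $\lceil k^a\rceil$ queries and smoothing error $\epsilon k^b$. As $k\to\infty$,*
$$C^*=\begin{cases}(1+o(1))\,\epsilon&\text{if $Y$ is $q$-concave for some finite $q$},\\ \Theta\big(\epsilon\sqrt{k/\ln k}\big)&\text{otherwise.}\end{cases}$$

*Proof.* The first case follows from Theorem 3 and $C\ge\epsilon$. A Banach lattice that is $q$-concave for no finite $q$ contains every $\ell_\infty^D$ with distortion arbitrarily close to one [14, Theorems 1.f.7 and 1.f.12]. The second case thus follows from (2) and Corollary 1 with $T=\lceil k^b\rceil$. ∎

For these spaces, finite concavity is equivalent to finite cotype [14, Section 1.f].

Theorem 3 also explains why $D$ is so large in Theorem 1. The space $\ell_\infty^D$ satisfies (4) with $K=D^{1/q}$. Taking $q$ near $\ln D$ shows that $\mathrm{poly}(k,\ln D)$ queries remove the loss.

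## 5 Predictions in the Range of the Base Model

An average of generated images need not be an image that the generator can produce. The implementation in [1] avoids this problem by returning a sample. We show that any such guarantee is incompatible with Theorem 3, already in modest output dimension.

**Theorem 4.** *Consider a valid $N$-query procedure for $\ell_2^{k+1}$. Suppose that for every 1-Lipschitz $f$ and every $x$, with probability at least $1-\alpha$, it succeeds and its prediction lies within $F$ of $f(\mathbb R^k)$. Then, however large the finite error bound $E$ is,*
$$C+F\ge\frac\epsilon{600}\sqrt{\frac k{\ln(2kN)}}.$$

The proof is in Appendix F. A prediction with bounded error must follow the input on average. At a step where it does so, a hyperplane usually separates the queries that the two runs make near their predictions. The range of the model can then be changed on one side alone.

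## 6 Conclusion

The dimension dependence of center smoothing is necessary for a method that handles every output metric. Among unconditional norms, it can be removed exactly when the norm excludes large copies of $\ell_\infty^D$. Even for Euclidean outputs, removing it requires predictions far from the range of some base models.

These are worst-case results about queries, for procedures that use fresh randomness in each run. The dichotomy does not settle the total variation or Jaccard distances studied in [1]. We also leave open whether finite cotype suffices without an unconditional basis.

## A Proof of Lemma 2

Consider three bad events involving distinct points $y,y'\in Q$.

1. Some pair has $\Lambda|\langle y-y',u\rangle|>\|y-y'\|_2$. By (1), this has probability at most $n^2e^{-k/(2\Lambda^2)}=\beta$.
2. Some pair has distance in $[\gamma\delta,\delta/\gamma)$. The $J$ possible intervals are disjoint, so this has probability at most $n^2/J=\beta$.
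3. Some pair has distance below $\gamma\delta$ and $\psi(y)\ne\psi(y')$. Over the choice of $\theta$, this has probability at most $n^2\Lambda\gamma\le\beta$.

Suppose that none occurs. A pair at distance below $\delta/\gamma$ then has equal values. Any other pair satisfies
$$|\psi(y)-\psi(y')|\le(1-3\gamma)\|y-y'\|_2+\delta\le\|y-y'\|_2-2\delta .$$
With $\delta_0=\gamma^{2J}$, all pairs therefore satisfy
$$|\psi(y)-\psi(y')|\le(\|y-y'\|_2-2\delta_0)_+.\tag{7}$$

Let $\mathcal G$ consist of the 1-Lipschitz functions
$$y\mapsto\min_{i\le n}\big(a_i+(\|y-c_i\|_2-\delta_0)_+\big).$$
Here the $c_i$ range over a fixed minimum-size $\delta_0$-net of $\Omega$, and the $a_i\in\delta_0\mathbb Z$ satisfy $|a_i|\le1+\Lambda\max_\Omega\|y\|_2$. Counting gives $\ln|\mathcal G|=\tilde O(nkJ)=\tilde O(kN^3T)$.

List $Q$ as $y_1,\dots,y_n$, with repetitions if needed. Choose $c_i$ within $\delta_0$ of $y_i$, and take $a_i=\psi(y_i)$. This value lies in $\delta_0\mathbb Z$ because $1/\gamma$ is an integer. At $y_i$, the $i$th term of the minimum equals $a_i$, and by (7) no other term is smaller. ∎

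## B Proof of Lemma 3

We count transcripts, as in the H-coefficient technique [15]. Write $G=|\mathcal G|$. For each set $Q$ on which $\psi$ agrees with a member of $\mathcal G$, fix one such member $g_Q$. Let $\mathcal A$ be the set of models $h$ in the event on the right side of the lemma.

Suppose that $h\in\mathcal A$ and $h_j=g_{Q(h)}$. Replacing $h_j$ by $\psi$ changes no answer that the test receives, so the test makes the same queries and accepts.

The map $(h,j)\mapsto(j,h_{-j})$ is injective on these pairs. Indeed, its value determines the modified model, hence $Q(h)$, hence $h_j$. Each value has probability $1/(DG^{D-1})$ in the construction of $f$.

Let $m_g$ count the coordinates of $h$ equal to $g$, and let $m_*=\min_gm_g\le D/G$. Then
$$\mathbb P[\text{accept }f]\ge\mathbb E\Big[\mathbf 1_{\mathcal A}\frac{Gm_*}D\Big]\ge\mathbb P[\mathcal A]-\frac GD\,\mathbb E\Big[\frac DG-m_*\Big].$$
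The last expectation is at most $(\sum_g\operatorname{Var}m_g)^{1/2}\le\sqrt D$. ∎

## C Proof of Theorem 2

Let $\Phi$ be the standard normal distribution function and $\omega=6/(\alpha N)$. Define $\sigma$ by $2\Phi(-\epsilon/(2\sigma))=\omega$, so that $\epsilon/\sigma=(2+o(1))\sqrt{2\ln N}$. Set
$$C=\sqrt2\,\sigma\big(\sqrt k+\sqrt{2\ln(N^2/\alpha)}\big)=\left(\tfrac12+o(1)\right)\epsilon\sqrt{k/\ln N}.$$
Draw a list $Z$ of $N$ samples of $f(x+\sigma g)$. Abstain if its diameter exceeds $C$. Otherwise return the center $z$ of its bounding box, with certificate $C$.

By (1), with probability at least $1-\alpha$, all distances among $x$ and the sampled inputs are at most $C$. For a 1-Lipschitz model, the run then succeeds with $E=C$.

For validity, consider independent runs at $x$ and $x'$, with lists $Z$ and $Z'$. Their input distributions have total variation distance at most $1-\omega$. We may therefore generate each sample by drawing from a common law with probability $\omega$, and from a residual law otherwise. Let $s,s'$ count the common-law samples in the two runs. Each is zero with probability at most $1/(N\omega)$. Otherwise, let $w\in Z$ and $w'\in Z'$ be the first such samples.

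Condition on which samples use the common law, and on the residual samples of $Z'$. Then $w$ and the $s'$ common-law samples of $Z'$ are exchangeable. Call one of them *critical* if the list $Z'\cup\{w\}$ has diameter above $C$, but deleting that sample brings the diameter down to at most $C$.

A critical sample belongs to every pair at distance above $C$, so at most two are critical. Thus $w$ is critical with probability at most $\mathbb E[2/(s'+1)]\le2/(N\omega)$. The same bound holds for $w'$ and $Z$.

Outside an event of probability at most $6/(N\omega)=\alpha$, if neither run abstains, then $w$ is within $C$ of all of $Z'$ and $w'$ is within $C$ of all of $Z$. Fix a coordinate $j$, and let $\rho,\rho'$ be the half-widths of the two boxes in it. Then $|w_j-z_j|\le\rho$ and $|w_j-z'_j|\le C-\rho'$. Hence $|z_j-z_j'|\le C+\rho-\rho'$. By symmetry, $|z_j-z'_j|\le C+\rho'-\rho$. Averaging gives $\|z-z'\|_\infty\le C$. ∎

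## D Proof of Lemma 4

Let $a=\mathbb E|y_1|$, taken coordinatewise, so that $\|a\|\le R$. Because of the trimming, at least $q$ of the numbers $|y_{1j}|,\dots,|y_{nj}|$ are at least $|W_j|$. By independence,
$$\mathbb E|W_j|^q\le\sum_{|I|=q}\mathbb E\prod_{i\in I}|y_{ij}|=\binom nq a_j^q\le\Big(\frac{en\,a_j}q\Big)^q .$$
Let $U$ be the average minus its expectation. Symmetrization, Khintchine's inequality and Minkowski's inequality give
$$(\mathbb E|U_j|^q)^{1/q}\le2\sqrt{q/m}\,(\mathbb E|\xi W_j|^q)^{1/q}\le4Bn\,a_j/\sqrt m .$$
Inequality (4) extends from sums to expectations, by approximating on finitely many coordinates and then using monotone convergence. Therefore
$$\mathbb E\|U\|\le K\big\|(\mathbb E|U|^q)^{1/q}\big\|\le4KBnR/\sqrt m .$$
By (6), $\|W\|\le2R$, so changing one copy changes $\|U\|$ by at most $4BR/m$. McDiarmid's inequality completes the proof. ∎

## E Proof of Theorem 3

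Under $\mathcal N(v,I)$, the variable $\ln L_v$ is normal with mean $\|v\|_2^2/2$ and variance $\|v\|_2^2$. So for $\|v\|_2\le1$ and any $\tau\in(0,1)$,
$$\mathbb E\big[L_v(g)\mathbf 1\{L_v(g)>B(\tau)\}\big]\le\tau/2.\tag{8}$$

**Truncation.** Call $y$ an *outlier* if $\|f(y)-b\|>R$, and let $p=\tau_0/(2B(\tau_0))$. The outliers have $\mathcal N(x,\sigma^2I)$-mass above $p$ with probability at most $(1-p)^{m_0}\le\alpha/5$. Condition on a value of $R$ for which the mass is at most $p$. By (8), for every $\|x'-x\|_2\le\epsilon$, their $\mathcal N(x',\sigma^2I)$-mass is at most $B(\tau_0)p+\tau_0/2=\tau_0$.

**Estimation.** For $\|v\|_2\le1$, define
$$H(v)=\mathbb E\,\mathrm{TM}\big((\tilde f(x+\epsilon v+\sigma g_i))_{i\le n}\big)=\mathbb E[W_1L_v(S_1)].$$
The equality holds because each $g_i$ is shifted by $v/\sqrt n$. Since $\|W_1\|\le2R$ and $\mathbb E|L_v-L_{v'}|\le\|v-v'\|_2$,
$$\|H(v)-H(v')\|\le2R\|v-v'\|_2.\tag{9}$$
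By (8), clipping the weights creates a bias of at most $\tau R$. Lemma 4 and a union bound then give, with probability at least $1-\alpha/5$,
$$\|\hat H(v)-H(v)\|\le2\tau R\quad\text{for all }v\in V.\tag{10}$$

A prediction $z'$ at $x+\epsilon v'$, made with fresh samples, meets an outlier with probability at most $nm\tau_0=\alpha/5$. If it meets none, it equals $b$ plus the same prediction computed from $\tilde f$. Applying Lemma 4 to the latter with $\xi=1$ gives, with probability at least $1-2\alpha/5$,
$$\|z'-b-H(v')\|\le\tau R.\tag{11}$$

**Validity.** Choose $v\in V$ within $\tau$ of $v'$. By (9)–(11),
$$\|z'-z\|\le\|b+\hat H(v)-z\|+5\tau R=c.$$
The total failure probability is at most $4\alpha/5$.

**Size.** Let $f$ be 1-Lipschitz. Compare $\tilde f(x+\epsilon v+\sigma g)$ with $\tilde f(x+\sigma g)$. They differ by at most $\epsilon$ if neither input is an outlier, and by at most $R$ otherwise. By (6) and $\tau_0\le\tau$,
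$$\|H(v)-H(0)\|\le\lambda(\epsilon+2\tau_0R)\le\lambda\epsilon+4\tau R.$$
The samples used for $z$ are independent of $R$, so (11) applies to $z$ with $v'=0$. Together with (10), this gives $c\le\lambda\epsilon+12\tau R$. When these samples contain no outlier, we also have $\|z-b\|\le2R$.

By (1), with probability at least $1-\alpha/5$,
$$R\le R_0:=\epsilon\sqrt n\big(\sqrt k+\sqrt{2\ln(5m_0/\alpha)}\big).$$
All these events hold together with probability at least $1-\alpha$.

It remains to ensure that $24\tau R_0\le\eta\epsilon$. Since $B(\tau)\le e/\tau$, both $m$ and $m_0$ are polynomial in $k,n,K,1/\tau$. So it suffices to take $1/\tau$ to be a large constant times $\eta^{-1}\sqrt{nk}\,\ln(knK)$.

For fixed $q,K,\eta$, this gives $\tau^{-2}=k^{1+o(1)}$ and $t\le k^{1+o(1)}$, while $B(\tau)$ and $B(\tau_0)$ are $k^{o(1)}$. Hence $k^{2+o(1)}$ queries suffice. ∎

## F Proof of Theorem 4

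Rescale so that $\epsilon=1$. By Lemma 1, $C\ge1$. Call a run *good* if it succeeds and lands within $F$ of the range of its model. Put $\rho=50(C+F)$, and consider the 1-Lipschitz models
$$f_*(y)=\tfrac12(y,0),\qquad f_s(y)=\tfrac12\big(y,(\rho-\|y-s\|_2)_+\big).$$
The point $f_*(s)$ is at distance at least $\rho/4$ from the range of $f_s$.

**Typical predictions.** With probability at least $1-3\alpha$, two independent runs on $f_*$ at $x$ are both good and land within $C$ of each other. By Fubini's theorem, there is a point such that one run is good and lands within $C$ of it with probability at least $1-3\alpha$.

Let $a(x)$ be the first point of a fixed dense sequence that has this property with $2C$ in place of $C$. This choice is measurable. Call a run *typical* if it is good and lands within $2C$ of $a(x)$.

Let $s(x)$ be twice the first $k$ coordinates of $a(x)$. Then $s(x)-x$ is bounded. Moreover, for $\|x-x'\|_2\le1$,
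$$\|a(x)-f_*(s(x))\|_2\le F+2C,\qquad\|a(x)-a(x')\|_2\le5C.\tag{12}$$
The second bound follows from validity, since $(1-3\alpha)^2>\alpha$.

**A random step.** Draw $x$ uniformly from a large cube and $u$ uniformly from the unit sphere. Put $x'=x+u$, $s=s(x)$ and $s'=s(x')$. As the cube grows, the total variation distance between the laws of $(x,u)$ and $(x',u)$ tends to zero. Since $s(x)-x$ is bounded, $\mathbb E\langle s'-s,u\rangle\to1$. Also $\|s'-s\|_2\le10C\le\rho/5$. So for a large enough cube,
$$\mathbb P[\langle s'-s,u\rangle\ge1/2]\ge2/\rho.\tag{13}$$

Make one run on $f_*$ at $x$, and an independent run on $f_{s'}$ at $x'$. The first *strays* if it queries a point $y$ within $2\rho$ of $s$ with $\langle y-s,u\rangle\ge1/4$. The second strays if it queries a point $y$ within $2\rho$ of $s'$ with $\langle y-s',u\rangle\le-1/4$. Each run is determined by its own input and coins, so (1) gives
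$$\mathbb P[\text{some run strays}]\le2Ne^{-k/(128\rho^2)}+o(1).\tag{14}$$

**Combining the models.** Fix $(x,u)$ in the event of (13). Let $f$ equal $f_{s'}$ on the half-space $\langle y-s',u\rangle>-1/4$, and $f_*$ elsewhere. A run that does not stray coincides with the run on $f$ that uses the same coins.

Except with probability at most $5\alpha$, the first run is typical, the second is good, and the two runs on $f$ do not violate the certificate. If in addition neither strays, then (12) gives
$$\|z'-f_*(s')\|_2\le C+2C+5C+(F+2C).$$
But $z'$ is within $F$ of the range of $f_{s'}$. Hence $\rho/4\le10C+2F$, contradicting the choice of $\rho$. So some run strays with conditional probability at least $1-5\alpha\ge3/4$.

Comparing (13) with (14) and letting the cube grow yields $k\le128\rho^2\ln(2N\rho)$. Whether $\rho\le k$ or $\rho>k$, it follows that $\rho\ge\sqrt{k/(128\ln(2kN))}$. Since $50\sqrt{128}<600$, the theorem follows. ∎
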